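# Adaptive Relaxation in Trust-Region SQP with Random Models: A Sharp Threshold for Local Rates Independent of the Merit Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local speed of TR-SQP-STORM, the trust-region sequential quadratic programming (SQP) method of Fang, Na and Kolar for stochastic objectives with deterministic equality constraints. The method tests its steps on an ℓ₂ merit function and uses no second-order correction. On curved constraints, one therefore expects a merit parameter $\mu$ to slow it down by a factor $\mu$. We show that its adaptive split of the trust-region radius, introduced to keep the subproblems feasible, can remove this factor. Near a nondegenerate solution with convex-type constraints, the outcome depends on an explicit threshold for the acceptance parameter $\eta$. Below the threshold, the method converges almost surely at a linear rate independent of $\mu$, and reaches accuracy $\varepsilon$ in $O(\mu+\log(1/\varepsilon))$ expected iterations. Above it, the method can need $\Omega(\mu\log(1/\varepsilon))$ iterations. The threshold is sharp for a single constraint and for orthogonality constraints, provided the smallest eigenvalue of the reduced Hessian is simple. With the classical fixed split, the lower bound holds for every $\eta$. Every smooth nondegenerate problem has a local reformulation, with one extra variable, that lies below the threshold.

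## 1. Introduction

We are interested in the equality-constrained problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)]\qquad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $c:\mathbb R^d\to\mathbb R^m$, $m<d$, is known exactly and $f$ is accessible only through samples. Principal component analysis and learning with normalized or orthogonal weights are examples with curved constraints.

Stochastic SQP methods for (1) began with the line-search schemes of [3, 15]. Fang, Na and Kolar [9] extended the STORM method [6] to (1), and proved that the KKT residual of the resulting TR-SQP-STORM vanishes almost surely. Their step uses the *adaptive relaxation technique* of [10], which divides the radius between the normal and tangential steps in proportion to the feasibility and optimality residuals. Classical methods instead reserve a fixed fraction of the radius for the normal step [4, 18]. Later, [11] added second-order corrections to reach second-order stationary points, and [8] proved a global $O(\varepsilon^{-2})$ complexity bound under heavy-tailed noise. Local rates are known for other designs: [16] treats prescribed decaying stepsizes, [2] obtains superlinear convergence by modifying the line search, and [7] develops another locally linearly convergent algorithm for equality constraints.

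A step of length $\Delta$ along a curved constraint raises the merit function $f+\mu\|c\|$ by about $\mu\Delta^2$. Accordingly, [9, Lemma 5] guarantees acceptance only for radii of order $\|\nabla\mathcal L\|/\mu$. This is the Maratos effect [17, Section 15.5], which is known to slow trust-region methods [19]. The usual remedies change the step [12] or the acceptance rule [2, 5]. Small radii are especially costly with random models, since the batch for a function estimate grows like $\Delta^{-4}$ [14].

We ask whether the unmodified TR-SQP-STORM pays the factor $\mu$ for every digit of accuracy, or only once. The answer has three parts.

First, if $\eta$ is below a closed-form threshold, the method pays only once. Its asymptotic linear rate and its average normalized batch size have bounds independent of $\mu$ (Theorem 4). Second, above the threshold the method can pay for every digit, even with exact estimates (Theorem 5). Third, with a fixed split it pays for every digit from any nearby feasible start, whatever the value of $\eta$ (Theorem 5). To our knowledge, these are the first local rates for TR-SQP-STORM and the first proof that adaptive relaxation can outperform a fixed split by an unbounded factor.

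For small radii, the adaptive step resembles a step of a landing method [1], whose relation to SQP is studied in [13]. Our potential function is of the type used in [6, 9]. The new ingredient is an averaging argument that follows the constraint violation as the radius moves through its discrete levels.

**Notation.** Norms are Euclidean or spectral, and bars mark estimated quantities. We write $G(x)$ for the Jacobian of $c$, $G^\dagger=G^T(GG^T)^{-1}$ and $P=I-G^\dagger G$. The Lagrangian is $\mathcal L=f+\lambda^Tc$. Subscripts $k$ and $*$ indicate evaluation at $x_k$ and $x^*$. With $p_k=P_k\nabla f_k$ and $\bar p_k=P_k\bar g_k$, the true and estimated KKT vectors are $\nabla\mathcal L_k=(p_k,c_k)$ and $\bar\nabla\mathcal L_k=(\bar p_k,c_k)$. The expectation given the history before iteration $k$ is $\mathbb E_k$.

## 2. Adaptive and Fixed Relaxation

The trial step is $s_k=w_k+t_k$. Given radii $\breve\Delta_k$ and $\tilde\Delta_k$, the normal step is

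$$w_k=-\bar\gamma_kG_k^\dagger c_k,\qquad \bar\gamma_k=\min\{\breve\Delta_k/\|G_k^\dagger c_k\|,\,1\},$$

with $\bar\gamma_k=0$ if $c_k=0$. The tangential step $t_k\in\ker G_k$ satisfies $\|t_k\|\le\tilde\Delta_k$. It reduces $\psi_k(t)=\bar g_k^Tt+\frac12t^TB_kt$ at least as much as the Cauchy point does, where $B_k$ is a symmetric Hessian approximation. This is the case $\kappa_{fcd}=1$ of [9], and it gives

$$\psi_k(t_k)\le-\tfrac12\|\bar p_k\|\min\{\tilde\Delta_k,\|\bar p_k\|/\|B_k\|\}.\tag{2}$$

We compare the *adaptive split* of [9],

$$\breve\Delta_k=\frac{\|c_k\|}{\|\bar\nabla\mathcal L_k\|}\Delta_k,\qquad\tilde\Delta_k=\frac{\|\bar p_k\|}{\|\bar\nabla\mathcal L_k\|}\Delta_k,$$

with the *fixed split* $\breve\Delta_k=\theta\Delta_k$, $\tilde\Delta_k=(\Delta_k^2-\|w_k\|^2)^{1/2}$, where $\theta\in(0,1)$. If $\bar\nabla\mathcal L_k=0$, we set $s_k=0$.

## 3. Local Rates of TR-SQP-STORM

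Fix $\eta\in(0,1)$, $\gamma>1$ and $\Delta_{\max}>0$. Iteration $k$ consists of four steps.

**Step 1.** Obtain a gradient estimate $\bar g_k$.

**Step 2.** Compute $s_k$ as in Section 2, and let
$$\mathrm{Pred}_k=\bar g_k^Ts_k+\tfrac12s_k^TB_ks_k+\bar\mu_k(\|c_k+G_ks_k\|-\|c_k\|).$$
Starting from $\bar\mu_k=\bar\mu_{k-1}$, increase the merit parameter if necessary until
$$\mathrm{Pred}_k\le-\tfrac12\|\bar p_k\|\min\Big\{\tilde\Delta_k,\frac{\|\bar p_k\|}{\|B_k\|}\Big\}-\tfrac12\|c_k\|\min\Big\{\breve\Delta_k,\frac{\|c_k\|}{\|G_k\|}\Big\}.\tag{3}$$

**Step 3.** Obtain estimates $\bar f_k$ and $\bar f_k^s$ of $f(x_k)$ and $f(x_k+s_k)$, and let
$$\mathrm{Ared}_k=\bar f^s_k-\bar f_k+\bar\mu_k(\|c(x_k+s_k)\|-\|c_k\|).$$

**Step 4.** The iteration is *successful* if
$$\mathrm{Ared}_k\le\eta\,\mathrm{Pred}_k\qquad\text{and}\qquad\|\bar\nabla\mathcal L_k\|\ge\eta\max\{\|B_k\|,\|G_k\|,1\}\Delta_k.\tag{4}$$
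In that case $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\min\{\gamma\Delta_k,\Delta_{\max}\}$. Otherwise $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\gamma$.

The reliability parameter of [9] affects only the batch sizes. We omit it, since our results hold for any estimates that satisfy Assumption 3 below.

**Assumption 1 (Nondegeneracy)** *The functions $f,c$ are $C^2$, $(x^*,\lambda^*)$ is a KKT pair, and $x_0\ne x^*$. The matrices $G_*$ and $G_k$ have full row rank, and $\|B_k\|\le\kappa_B$. The reduced Hessian $H=P_*\nabla_x^2\mathcal L(x^*,\lambda^*)P_*$ is positive definite on $\ker G_*$.*

**Assumption 2 (Convex-type constraints)** *There are $\kappa_c>0$ and a closed convex cone $\mathcal K\subset\mathbb R^m$ containing no line such that $c(x_0)\in\mathcal K$ and, for all $x,s$,*
$$D(x,s):=c(x+s)-c(x)-G(x)s\in\mathcal K,\qquad\|D(x,s)\|\ge\kappa_c\|s\|^2.$$

Let $\nu=\eta^3/(8\gamma^2)$, and define the errors
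$$\mathrm{err}_k=|\bar f_k-f(x_k)|+|\bar f_k^s-f(x_k+s_k)|,\qquad E_k=1+\frac{\|\bar g_k-\nabla f_k\|}{\Delta_k}+\frac{\mathrm{err}_k}{\Delta_k^2}.$$

**Assumption 3 (Random models)** *We have $\mathbb E_k[\mathrm{err}_k]\le\frac\nu2(1-\gamma^{-2})\Delta_k^2$. For each $q\ge1$ there is a constant $M_q$ with $\mathbb E_k[E_k^q]\le M_q$.*

Assumption 2 covers spheres, ellipsoids and orthogonality constraints, and Section 4 reduces general constraints to it. Assumption 3 allows bias, but it restricts the tails more than the fixed-probability conditions of [9] do. Sample means with batches of order $\Delta_k^{-2}$ for gradients and $\Delta_k^{-4}$ for values satisfy it when the noise has uniformly bounded moments of every order. This includes the Gaussian value and gradient noise in the experiments of [9].

We now define the threshold. Let $Q(s)=\frac12\nabla^2c(x^*)[s,s]\in\mathbb R^m$. For $z\ne0$ and a unit vector $e\in\ker G_*$, set
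$$\sigma(z)=\frac{\|z\|}{\|G_*^\dagger z\|},\qquad\beta(e)=\frac{\sigma(Q(e))}{e^THe}.$$
Let $\beta_{\max}$ be the maximum of $\beta(e)$ over the unit eigenvectors of $H$ in $\ker G_*$. Define
$$\eta^*(\beta)=\frac1\beta\Big(1+\frac{(\beta-1)(\gamma-1)}{\gamma^{\beta-1}-1}\Big)\quad\text{for }\beta\ge2,\qquad\eta^*(\beta)=1\quad\text{for }\beta\le2.\tag{5}$$
For $\beta>2$, Bernoulli's inequality gives $1/\beta<\eta^*(\beta)<2/\beta$.

Write $\mu=\bar\mu_{-1}$ for the initial merit parameter and $T_\varepsilon=\min\{k:\|\nabla\mathcal L_k\|\le\varepsilon\}$. Our potential function is
$$\Phi_k=f_k-f_*+\mu\|c_k\|+\nu\Delta_k^2.$$
Throughout, $C$, $\kappa$ and $\underline\mu$ denote positive constants that depend on the problem, on $\eta,\gamma,\theta,\Delta_{\max}$, and on the data in Assumptions 1–3. **They never depend on the merit parameter**, $x_0$, $\Delta_0$ or $\varepsilon$.

**Theorem 4** *Let Assumptions 1–3 hold, use the adaptive split, and let $\eta<\eta^*(\beta_{\max})$. There are constants $\underline\mu,C,\kappa$ with the following properties.*

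*(a) Almost surely on the event that $x_k\to x^*$ and $\bar\mu_k$ stabilizes at a value at least $\underline\mu$,*
$$\limsup_{k\to\infty}\frac1k\log\|\nabla\mathcal L_k\|\le-\kappa,\qquad\limsup_{k\to\infty}\frac1k\sum_{j<k}\frac{\|\nabla\mathcal L_j\|^4}{\Delta_j^4}\le C.$$

*(b) Let $\mu\ge\underline\mu$ and $\|x_0-x^*\|+\Delta_0\le\kappa$. There is an event $\mathcal E$ of probability at least $1-C\Phi_0$ on which $\bar\mu_k\equiv\mu$ and $x_k\to x^*$, and for all $\varepsilon\in(0,1)$,*
$$\mathbb E[T_\varepsilon\mathbf 1_{\mathcal E}]\le C\Big(\mu+\frac{\|\nabla\mathcal L_0\|}{\Delta_0}+\log\frac1\varepsilon\Big).$$

**Theorem 5** *Let Assumptions 1–3 hold, together with one of the following conditions:*

*(i) the split is fixed, and $\eta\in(0,1)$ is arbitrary;*

*(ii) the split is adaptive, the smallest eigenvalue $h_*$ of $H$ on $\ker G_*$ is simple with unit eigenvector $e_*$, and $\eta>\eta^*(\beta(e_*))$.*

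*There are constants $\underline\mu,C,\kappa$ with the following property. Let $\mu\ge\underline\mu$, $c(x_0)=0$ and $\|x_0-x^*\|+\Delta_0\le\kappa$. In case (ii), let the angle between $x_0-x^*$ and $e_*$ be at most $\kappa$. Then, for all $n,q\ge1$, with probability at least $1-C\Phi_0-nM_{4q}\mu^{-q}$,*
$$\|\nabla\mathcal L_k\|\ge\tfrac12\exp(-Ck/\mu)\|\nabla\mathcal L_0\|\quad\text{for all }k\le n,$$
*and every successful iteration $k<n$ has $\Delta_k\le C\|\nabla\mathcal L_k\|/\mu$. If $E_k\le\mu^{1/4}$ surely, as with exact estimates, these conclusions hold for all $k$ with probability at least $1-C\Phi_0$.*

The proofs are in Appendices A and B. For a feasible start, $\Phi_0=O(\|x_0-x^*\|^2+\Delta_0^2)$ regardless of $\mu$, so the two theorems can be compared from the same initial points. Theorem 5 then gives $T_\varepsilon\ge C^{-1}\mu\log(\|\nabla\mathcal L_0\|/(2\varepsilon))$. Under unbounded noise, this holds with high probability for large $\mu$ as long as $\log(1/\varepsilon)$ is at most a fixed power of $\mu$.

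The two thresholds coincide whenever $e_*$ attains $\beta_{\max}$. This is automatic if $G_*G_*^T$ is a multiple of the identity, and in particular if $m=1$. In that case $\beta_{\max}=\|G_*\|/h_*$.

The theorems also separate the batch sizes. Below the threshold, the ratio of $\Delta_k^{-4}$ to $\|\nabla\mathcal L_k\|^{-4}$ is bounded on average. In Theorem 5, it is at least of order $\mu^4$ at every successful iteration.

Informally, the mechanism is as follows. A step can be accepted if the violation it removes compensates for the violation that curvature creates. A fixed split tries to remove all of the violation at once, so none accumulates. The adaptive split removes only a fraction of order $\Delta_k/\|\nabla\mathcal L_k\|$. The acceptable relative radius is then of order $1/\mu+\|c_k\|/\|\nabla\mathcal L_k\|^2$, and (5) decides whether the second term grows or decays.

## 4. Examples

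**The textbook Maratos example.** Consider minimizing $2(x_1^2+x_2^2-1)-x_1$ subject to $x_1^2+x_2^2-1=0$ [17, Section 15.5], starting on or outside the circle. Here $\mathcal K=[0,\infty)$, $\|G_*\|=2$ and $h_*=1$, so $\beta_{\max}=2$. Thus, for every $\eta\in(0,1)$, the adaptive split has a rate independent of $\mu$, and the fixed split does not.

**Eigenvectors.** Minimize $x^TAx$ subject to $\|x\|^2-1=0$, where the two smallest eigenvalues of $A$ are simple and differ by $g$. Then $\beta_{\max}=1/g$. For $g=1/3$ and $\gamma=2$, the transition occurs at $\eta=5/9$. On $\{c\ge0\}$, replacing $A$ by $A+\vartheta I$ has the same effect on (4) as replacing $\mu$ by $\mu+\vartheta$. A large effective merit parameter can therefore be forced by the objective itself.

**Orthogonality constraints.** For $c(X)=X^TX-I$, viewed as a symmetric matrix with the Frobenius norm, we have $D(X,S)=S^TS$. Assumption 2 holds with the positive semidefinite cone whenever $X_0^TX_0\succeq I$. Since $G_*G_*^T=4I$, the threshold is $\eta^*(2/h_*)$.

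**General constraints.** Suppose Assumption 1 holds and each component $c^i$ has an $L$-Lipschitz gradient. Choose $R>\|x^*\|$, add a scalar variable $y$, and let $\varphi=\|x\|^2+y^2-R^2$. For $\epsilon>0$, replace $c$ by
$$\hat c=\epsilon\,(\varphi,\;c^1+L\varphi,\;\dots,\;c^m+L\varphi).$$
All components are convex and the first is strongly convex. Hence Assumption 2 holds with the nonnegative orthant for any start with $\hat c\ge0$.

Near $(x^*,(R^2-\|x^*\|^2)^{1/2})$, the new feasible set is a graph over the old one. The new Jacobian has full rank there. At the optimal multipliers, the Lagrangian is still $f+\lambda^{*T}c$, so the reduced Hessian is positive definite and independent of $\epsilon$. Since $\sigma$ is proportional to $\epsilon$, we have $\beta_{\max}\le2$ for small $\epsilon$. Theorem 4 then applies to the reformulated problem for every $\eta\in(0,1)$.

## 5. Conclusion

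Below the threshold (5), adaptive relaxation makes the merit parameter an additive cost in the local complexity of TR-SQP-STORM. Above the threshold, or with a fixed split, the cost can be multiplicative. We have not treated the critical value of $\eta$, the interval between $\eta^*(\beta_{\max})$ and $\eta^*(\beta(e_*))$ when these differ, or estimates whose failures are arbitrarily large.

## Appendix A. Proofs

### A.1. Fundamental lemmas

The constants $C,\kappa$ may change from line to line, and $X\asymp Y$ means $\kappa Y\le X\le CY$. We often drop the index $k$ and mark index $k+1$ by a superscript $+$. We always take $\mu\ge\underline\mu\ge1$, with $\underline\mu$ sufficiently large.

Fix a small constant $\rho\le\min\{1,\Delta_{\max}/\gamma\}$, and let $\|x_0-x^*\|+\Delta_0\le\rho$. Call iteration $k$ *wild* if $\|\bar g_k-\nabla f_k\|>1$. Define the stopping time
$$\zeta=\min\{k:\ \|x_k-x^*\|+\Delta_k>\rho,\ \text{ or iteration }k-1\text{ is wild}\}.$$
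We treat a wild iteration as unsuccessful, which alters only the state at time $\zeta$. For $k\le\zeta$, we have $\|x_k-x^*\|\le\rho$ and $\Delta_k\in\Delta_0\gamma^{\mathbb Z}$.

Since $\mathcal K$ is a closed convex cone containing no line, there is a linear functional $\ell$ with $\|z\|\le\ell(z)\le C\|z\|$ on $\mathcal K$. Writing $D_k=D(x_k,s_k)$, we have
$$c(x_k+s_k)=(1-\bar\gamma_k)c_k+D_k,\tag{6}$$
so $c_k\in\mathcal K$ for all $k$. Taking limits in Assumption 2 gives $Q(s)\in\mathcal K$ and $\|Q(s)\|\ge\kappa_c\|s\|^2$.

Let $y(x)=P_*P(x)\nabla f(x)$ and $r=\|(y,c)\|$. The map $y$ is $C^1$, with derivative $P_*\nabla_x^2\mathcal L(x^*,\lambda^*)$ at $x^*$. By Assumption 1, the derivative of $(y,c)$ at $x^*$ is injective. Also, $\|p-y\|\le\|P-P_*\|\|p\|$. Thus, for small $\rho$, the function $r$ is Lipschitz, $r\le1$, $r\asymp\|x-x^*\|$, and $r\le\|\nabla\mathcal L\|\le2r$. We track
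$$a_k=\frac{\Delta_k}{r_k},\qquad u_k=\frac{\ell(c_k)}{r_k^2},\qquad\hat u_k=u_k+\frac1\mu,\qquad b_k=\min\{a_k,\hat u_k\},$$
and write $\bar r=\|\bar\nabla\mathcal L\|$.

**Lemma 6** *For either split, let $k<\zeta$ be an iteration that is not wild.*

*(a) The merit parameter is not increased, $-\mathrm{Pred}\ge\frac\mu2\bar\gamma\|c\|$, and*
$$\mathrm{Pred}=\psi(t)-(\mu+O(1))\bar\gamma\|c\|,\tag{7}$$
$$\mathrm{Ared}-\mathrm{Pred}=\mu\big(\|c(x+s)\|-(1-\bar\gamma)\|c\|\big)+O(E\Delta^2).\tag{8}$$

*(b) If the second test in (4) holds, then $-\mathrm{Pred}\ge\frac\eta4\bar r\Delta$, $\|s\|\ge\kappa\Delta$ and $\|c(x+s)\|\ge\kappa\Delta^2$.*

*(c) A successful iteration has $b^+\ge\kappa\min\{a,1\}^2$. Every iteration $k<\zeta$, wild or not, has $a^+\ge\kappa\min\{a,1\}$ and $b^+\ge\kappa\min\{b,1\}^2$.*

**Proof** (a) We have
$$\mathrm{Pred}=\psi(t)+\bar g^Tw+w^TBt+\tfrac12w^TBw-\mu\bar\gamma\|c\|.$$
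Since $\|w\|\asymp\bar\gamma\|c\|$ and $\|\bar g\|\le C$, this gives (7). Moreover, $\|w\|\ge\min\{\breve\Delta,\|c\|/\|G\|\}$, so the last term of (3) is $O(\bar\gamma\|c\|)$. For large $\underline\mu$, (2) and (7) therefore give (3) and the lower bound on $-\mathrm{Pred}$. Equation (8) follows from Taylor's theorem.

(b) If $\|c\|\ge\bar r/\sqrt2$, then $\breve\Delta\ge\kappa\Delta$ and $\|c\|/\|G\|\ge\eta\Delta/\sqrt2$, so $\|w\|\ge\kappa\Delta$. Otherwise $\|\bar p\|\ge\bar r/\sqrt2$. If in addition $\tilde\Delta<\Delta/\sqrt2$, the split is fixed, and again $\|w\|\ge\kappa\Delta$. In both of these cases, $-\mathrm{Pred}\ge\kappa\mu\Delta\ge\bar r\Delta$. In the remaining case, (2) and the second test give
$$\tfrac\eta4\bar r\Delta\le-\psi(t)\le(\bar r+\|B\|\Delta)\|t\|\le C\bar r\|t\|.$$
This proves the first two claims. The third follows from $\ell(c(x+s))\ge\ell(D)\ge\kappa_c\|s\|^2$.

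(c) At a success, $r^+\le Cr\max\{1,a\}$, and (b) gives the claims. At a failure, $a^+=a/\gamma$ and $\hat u^+=\hat u$. ■

The proof of $\|s\|\ge\kappa\Delta$ uses neither the localization nor the merit parameter, so this bound holds at every successful iteration of the algorithm. In particular, $c_k\ne0$ after the first success, and $x_k\ne x^*$ for all $k$.

**Lemma 7** *For either split, $\mathbb P(\zeta<\infty)\le C\Phi_0$. For the adaptive split, let $\xi_k=\min\{a_k,1\}/E_k$ at successful iterations and $\xi_k=0$ otherwise. If $\Phi_0\le1$, there is a random variable $Y\ge0$ with $\mathbb EY\le1$ such that*
$$\sum_{j<k}\mathbb E_j\xi_j\le C\big(1+Y+\log(1/r_k)\big)\qquad\text{for all }k<\zeta.\tag{9}$$

**Proof** For a large constant $A$, the function $f+\lambda^{*T}c+A\|c\|^2$ has zero gradient and a positive definite Hessian at $x^*$. Near $x^*$, it lies below $f+\mu\|c\|$. Hence, for $k\le\zeta$,
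$$\kappa(r^2+\Delta^2)\le\Phi\le C(r^2+\Delta^2+\mu\|c\|).\tag{10}$$
At a success, Lemma 6(b) gives $\frac\eta2|\mathrm{Pred}|\ge\nu\gamma^2\Delta^2$, so
$$\Phi^+-\Phi\le-\eta|\mathrm{Pred}|+\mathrm{err}+\nu(\gamma^2-1)\Delta^2\le-\tfrac\eta2|\mathrm{Pred}|-\nu\Delta^2+\mathrm{err}.$$
At a failure, $\Phi^+-\Phi=-\nu(1-\gamma^{-2})\Delta^2$. By Assumption 3, for $k<\zeta$,
$$\mathbb E_k\Phi^+\le\Phi-\kappa\Delta^2-\tfrac\eta2\mathbb E_k\big[\mathbf 1_{\rm success}|\mathrm{Pred}|\big].\tag{11}$$

By (10) and the maximal inequality for nonnegative supermartingales, the probability of stopping because $\|x_k-x^*\|+\Delta_k>\rho$ is at most $C\Phi_0$. By Markov's inequality and (11), the probability of stopping at a wild iteration is at most $M_2\mathbb E\sum_{k<\zeta}\Delta_k^2\le C\Phi_0$.

Now use the adaptive split. At a success, $r+\Delta\le CE\bar r$, so $\bar r\Delta\ge\kappa\xi(r^2+\Delta^2)$. Also $\bar r\le2r+E\Delta$, so $\bar\gamma\ge\min\{1,\kappa\Delta/\bar r\}\ge\kappa\xi$ if $c\ne0$. Lemma 6 and (10) give $|\mathrm{Pred}|\ge\kappa\xi\Phi$. By (11), the process $(\Phi_k/\Phi_0)\exp(\kappa\sum_{j<k}\mathbb E_j\xi_j)$, stopped at $\zeta$, is a supermartingale. Let $Y$ be the logarithm of its supremum. Then $\mathbb P(Y>v)\le\exp(-v)$, and (9) follows from (10). ■

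For the rest of Appendix A, the split is adaptive. When $y_k\ne0$, define
$$e_k=\frac{y_k}{\|y_k\|},\qquad h_k=e_k^THe_k,\qquad V_k=\|He_k-h_ke_k\|,\qquad Q_k=Q(e_k).$$
The misalignment between the violation and the curvature is
$$\delta_k=\Big\|\frac{c_k}{\ell(c_k)}-\frac{Q_k}{\ell(Q_k)}\Big\|,$$
with $\delta_k=0$ if $c_k=0$. The function $N(z)=\|z\|\sigma(z)$, with $N(0)=0$, is positively homogeneous and Lipschitz. Set
$$Z_k=\frac{N(c_k)/r_k+r_k/\mu}{\|Q_k\|}\asymp\hat u_kr_k,\qquad W_k=\frac{\sigma(Q_k)\,\ell(c_k)}{\ell(Q_k)\,r_k}\asymp u_kr_k.$$
The properties of $N$ give
$$Z=(1+O(\delta))W+\frac r{\mu\|Q\|}.\tag{12}$$

**Lemma 8** *There is a constant $\kappa_1>0$ such that the following hold for $k<\zeta$ with $aE\le\kappa_1$.*

*(a) The iteration is successful if $a\le\kappa_1\hat u$. At a success, $r^+=(1+O(a))r$ and*
$$(1-Ca)u+\kappa a^2\le u^+\le(1+Ca)u+Ca^2.\tag{13}$$

*In (b) and (c), the $o(\cdot)$ terms refer to the limit $\rho+u+aE\to0$ and are uniform in everything else, including $\mu$.*

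*(b) The iteration is successful if $\Delta\le(1-\eta-o(1))Z$. Conversely, success implies $(1-C\delta-o(1))\Delta\le(1-\eta+o(1))Z$.*

*(c) At a success, $D=\Delta^2(Q+o(1))$ and*
$$\log\frac{r^+}r=-ah+o(a),\qquad\|e^+-e\|\le aV+o(a),\qquad h^+=h-2aV^2+o(a).\tag{14}$$
*If also $c\ne0$, then*
$$\frac{\ell(c^+)}{\ell(c)}=1-a\sigma(Q)\Big(1-(1+o(1))\frac\Delta W\Big)+O(a\delta)+o(a).\tag{15}$$

**Proof** (a) For small $\kappa_1$, the iteration is not wild, $\bar r\asymp r$, the second test holds, and $\bar\gamma\asymp a$ if $c\ne0$. Lemma 6 gives
$$|\mathrm{Pred}|\ge\kappa(r\Delta+\mu a\|c\|)\ge\kappa\mu\hat ur\Delta.$$
By (6) and (8), $\mathrm{Ared}-\mathrm{Pred}\le C(\mu a+aE)r\Delta$. Since $\mu\hat u\ge1$, this is at most $(1-\eta)|\mathrm{Pred}|$ when $a\le\kappa_1\hat u$ and $\kappa_1$ is small. The remaining claims follow from the Lipschitz continuity of $r$, from (6), and from $\ell(D)\asymp\Delta^2$.

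(b) Since $\|c\|\le ur^2$, we have $\bar p=r(e+o(1))$, $\tilde\Delta=(1+o(1))\Delta$ and $\|w\|=o(\Delta)$. If $c\ne0$, then $\bar\gamma=a(\sigma(c)+o(1))$. The Cauchy condition implies $\psi(t)\le\psi(-\tilde\Delta\bar p/\|\bar p\|)$, and hence $\bar p^Tt\le-\tilde\Delta\|\bar p\|+\kappa_B\Delta^2$. Together with $\|t\|\le\tilde\Delta$, this gives
$$\big\|t+\tilde\Delta\bar p/\|\bar p\|\big\|^2\le Ca\Delta^2.$$
Therefore $s=-\Delta(e+o(1))$ and $D=\Delta^2(Q+o(1))$.

We have $\bar\gamma\|c\|=o(r\Delta)$, so (7) gives
$$-\mathrm{Pred}=(1+o(1))(r\Delta+\mu aN(c))=(1+o(1))\mu\Delta\|Q\|Z.$$
Also $E\Delta^2=o(r\Delta)$. By (8), the first test is thus equivalent to
$$\|(1-\bar\gamma)c+D\|-(1-\bar\gamma)\|c\|\le(1-\eta+o(1))\Delta\|Q\|Z.$$
The left side is at most $\|D\|$, with equality if $c=0$. If $c\ne0$, it is at least $c^TD/\|c\|\ge(1-C\delta-o(1))\Delta^2\|Q\|$. This proves (b).

(c) The expansion of $s$ gives $y^+=y-\Delta He+o(\Delta)$ and $c^+=c+o(\Delta)$. Since $\|y\|=(1+o(1))r$, we obtain the formula for $r^+$ and
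$$e^+=e-a(He-he)+o(a).$$
The rest of (14) follows because $(He)^T(He-he)=V^2$. For (15), apply $\ell$ to (6), and use $\sigma(c)=\sigma(Q)+O(\delta)$ and $\Delta^2\ell(Q)/\ell(c)=a\sigma(Q)\Delta/W$. ■

The next lemma is the source of formula (5). Let $\lfloor v\rfloor_\gamma$ be the largest element of $\Delta_0\gamma^{\mathbb Z}$ not exceeding $v$. For $\beta\ge2$ and $\eta'\in(1/\beta,1)$, define
$$\varrho(z)=1-(1-\eta')\frac{\lfloor\exp z\rfloor_\gamma}{\exp z},\qquad\Gamma(z)=\beta\varrho(z)-1\ \ge\ \beta\eta'-1>0.$$

**Lemma 9** *If $\eta'<\eta^*(\beta)$, there are $\omega>1$ and a function $\Lambda(z)=\omega z+O(1)$ whose derivative is positive, bounded and Lipschitz, and satisfies $\Lambda'\Gamma\le1$. If $\eta'>\eta^*(\beta)$, the same holds with $\omega\in(0,1)$ and $\Lambda'\Gamma\ge1$.*

**Proof** The function $1/\Gamma$ is positive, piecewise continuous and periodic with period $\log\gamma$. Its integral over one period is
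$$\int_0^{\log\gamma}\frac{dv}{\beta-1-\beta(1-\eta')\exp(-v)}=\frac1{\beta-1}\log\Big(1+\frac{(\beta-1)(\gamma-1)}{\beta\eta'-1}\Big).$$
This is greater than $\log\gamma$ if $\eta'<\eta^*(\beta)$, and smaller if $\eta'>\eta^*(\beta)$. Let $\Lambda'$ be a positive periodic Lipschitz function that approximates $1/\Gamma$ closely in $L^1$, from below in the first case and from above in the second. Let $\omega$ be its mean, and set $\Lambda(0)=0$. Changing $\Delta_0$ only translates $\Gamma$, so the constants do not depend on $\Delta_0$. ■

### A.2. Recovery from small radii

Assume $\eta<\eta^*(\beta_{\max})$. Put $\beta=\max\{\beta_{\max},2\}$, and fix
$$\max\{\eta,1/\beta\}<\eta_1<\eta'<\eta^*(\beta).$$
We first show that $\hat u$ grows as long as successful radii are not too small compared with $Z$.

**Lemma 10** *There is a constant $\epsilon_0>0$ with the following property. Let $\rho\le\epsilon_0$ and $i\le j<\zeta$. Suppose every successful $k\in[i,j)$ satisfies*
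$$u_k+a_kE_k\le\epsilon_0\qquad\text{and}\qquad\gamma\Delta_k>(1-\eta_1)Z_k.\tag{16}$$
*Let $\tau$ be the sum of $a_kh_k$ over these iterations. Then $\hat u_j\ge\kappa\hat u_i\exp(\kappa\tau)$.*

**Proof** Failures do not move the iterate, so we consider only successes. Here $o(1)$ refers to $\epsilon_0\to0$, and $o(\tau)$ means $o(1)\tau$. By (16), $a\ge\kappa\hat u$. We first assume $c_i\ne0$.

*Error terms.* Summing the last relation in (14) gives $\sum aV^2\le C+o(\tau)$. By the Cauchy–Schwarz inequality, $\sum aV\le C\sqrt\tau+o(\tau)$.

By (6), $c^+/\ell(c^+)$ is a convex combination of $c/\ell(c)$ and $D/\ell(D)$. The weight on the latter is
$$\frac{\ell(D)}{\ell(c^+)}\ge\frac{\kappa a^2}{u+Ca^2}\ge\kappa a.$$
Let $\epsilon_1=o(1)$ be a uniform bound on $\|D/\ell(D)-Q/\ell(Q)\|$. Using (14), we get
$$(\delta^+-\epsilon_1)_+\le(1-\kappa a)(\delta-\epsilon_1)_++CaV+o(a).$$
Since $\delta$ is bounded, summation yields
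$$\sum a(\delta+V)\le C+C\sqrt\tau+o(\tau).\tag{17}$$

*Averaging.* Let $z=\log((1-\eta')W)$. If $\delta$ is below a small constant, (12) and (16) give $\gamma\Delta>\exp z$. As $\Delta\in\Delta_0\gamma^{\mathbb Z}$, it follows that $\Delta\ge\lfloor\exp z\rfloor_\gamma$, that is, $\Delta/W\ge1-\varrho(z)$. Then (15) gives
$$\log\frac{\ell(c^+)}{\ell(c)}\ge-a\sigma(Q)\varrho(z)-Ca\delta-o(a).$$
The left side is always at least $-Ca$. After enlarging $C$, the inequality therefore holds for all values of $\delta$.

All eigenvalues of $H$ on $\ker G_*$, except one nearest to $h$, lie at distance at least $\kappa$ from $h$. Hence $e$ is within $CV$ of a unit eigenvector, and $\sigma(Q)=h\beta(e)\le h\beta+CV$. Now $z$ equals $\log\ell(c)-\log r$ plus a Lipschitz function of $e$. By (14),
$$z^+\ge z-ah\Gamma(z)-Ca(\delta+V)-o(a).$$
The function $\Lambda$ of Lemma 9 is increasing and has a Lipschitz derivative, so
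$$\Lambda(z^+)\ge\Lambda(z)-ah-Ca(\delta+V)-o(a).$$
We sum this inequality and use (17), (14) and $\log u=\Lambda(z)/\omega-\log r+O(1)$. The result is
$$\log\frac{u_j}{u_i}\ge\Big(1-\frac1\omega-o(1)\Big)\tau-C\sqrt\tau-C.$$
Since $\omega>1$, for small $\epsilon_0$ we obtain
$$u_j\ge\kappa u_i\exp(\kappa\tau).\tag{18}$$

*Passing from $u$ to $\hat u$.* Now allow any $c_i$. By (13) and $a\ge\kappa/\mu$, we have $u^+\ge(1-Ca)u+\kappa a/\mu$. Thus $\hat u\ge\kappa\hat u_i$ while the partial sum of $ah$ is at most $2$, and $u\ge\kappa\hat u_i$ at the first index where that sum reaches $1$. If $\tau<1$, the first bound suffices. Otherwise, apply (18) from that index. ■

Let $b_*$ be a small constant. Given $i<\zeta$ with $b:=b_i\le b_*$, call iteration $k$ *disturbed* if $a_k\le1$ and $E_k>b^{-1/4}$. The *epoch* starting at $i$ is $[i,i')$, where $i'$ is the first index after $i$ such that $i'=\zeta$, or $b_{i'}\ge2b$, or iteration $i'-1$ is disturbed.

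**Lemma 11** *If $\rho$ and $b_*$ are small, every epoch is finite, satisfies $b_k\ge\kappa b$ throughout, and contains at most $C/b$ iterations with $a_k\le1$.*

**Proof** Call $k$ *interior* if $i\le k<i'-1$. An interior iteration is neither wild nor disturbed, and $b_k,b_{k+1}<2b$. By Lemma 6(c), an interior success has $a\le C\sqrt b$, and hence $aE\le Cb^{1/4}$.

Call $k\in[i,i')$ *tuned* if $\hat u_k\le\sqrt b$ and $\gamma\Delta_k>(1-\eta_1)Z_k$. At a tuned index, $a\ge\kappa\hat u$, so $\hat u_k\asymp b_k<2b$.

We use two sufficient conditions for an interior iteration to succeed.

- If $\hat u>\sqrt b$, then $a<2b$, and Lemma 8(a) gives success.
- If $\hat u\le\sqrt b$ and $\Delta\le(1-\eta_1)Z$, then $a\le C\hat u$. Hence $a\le Cb$, and Lemma 8(b) gives success.

In particular, every untuned interior iteration succeeds and has $a\le Cb$. By Lemma 8(a), it multiplies $a$ by at least $\sqrt\gamma$ and $\hat u$ by at least $1-Cb$. Since $a_i\ge b$, the epoch begins with at most $C$ untuned iterations. We have $b_k\ge b/2$ during this phase and at the first tuned index, if there is one.

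Next, if an interior index $k$ is tuned, so is $k+1$. At a failure, the second condition above shows that $\gamma\Delta^+=\Delta>(1-\eta_1)Z=(1-\eta_1)Z^+$. At a success, (13) gives $\hat u^+\le Cb\le\sqrt b$. Moreover, $N(c^+)\le N(c)+C\Delta^2$, so $Z^+\le(1+o(1))Z+Ca\Delta$. Therefore
$$(1-\eta_1)Z^+\le(1+o(1))\gamma\Delta<\gamma\Delta^+.$$

Lemma 10 now applies from the first tuned index to any later $j<i'$. It gives $Cb\ge\hat u_j\ge\kappa b\exp(\kappa\tau)$. Hence $b_j\ge\kappa b$ and $\tau\le C$. Each success adds at least $\kappa b$ to $\tau$, so the epoch has at most $C/b$ successes.

Interior iterations with $a>1$ fail, so only finitely many iterations precede the first one with $a\le1$. From then on, $\log a$ rises by at most $C$ at a success, falls by $\log\gamma$ at a failure, and stays above $\log(\kappa b)$. Thus at most $C/b$ iterations remain. ■

For $\alpha\in(0,b_*]$, let $J_k=\#\{j<k:a_j<\alpha\}$.

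**Lemma 12** *There is a constant $C$, independent of $\alpha$, such that $\mathbb EJ_T\le C/b_0+C\alpha\,\mathbb ET$ for every bounded stopping time $T\le\zeta$. Almost surely on $\{\zeta=\infty\}$,*
$$\limsup_{k\to\infty}\frac{J_k}k\le C\alpha,\qquad\limsup_{k\to\infty}\frac1k\sum_{j<k}a_j^{-4}\le C.$$

**Proof** An *excursion* begins at the first index $i<\zeta$, not yet covered by an excursion, with $b_i\le b_*$. It consists of consecutive epochs, and it ends when an epoch ends at $\zeta$ or at a value $b_{i'}>b_*$. By Lemma 6(c), an excursion that begins at $i>0$ has $b_i\ge\kappa b_*^2$.

Let $U$ be either of the functions $\min\{b^{-1},\alpha b^{-2}\}$ and $b^{-5}$. Both are decreasing, with $U(2b)\le U(b)/2$ and $U(b')\le(b/b')^5U(b)$ for $b'\le b$. Let $U_n$ be the value of $U$ at the start of the $n$-th epoch of an excursion, with $U_n=0$ if there is no such epoch.

By Lemma 11 and Markov's inequality, an epoch starting at level $b$ is disturbed with conditional probability at most $(C/b)M_{48}b^{12}$. Even then, $b_{i'}\ge\kappa b^2$ by Lemmas 11 and 6(c). Hence, conditionally on the start of the $n$-th epoch,
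$$\mathbb E[U_{n+1}^2]\le\big(\tfrac14+Cb^{11}b^{-10}\big)U_n^2\le\tfrac12U_n^2$$
for small $b_*$. By Minkowski's inequality, an excursion starting at $i$ satisfies
$$\Big(\mathbb E_i\big[(\textstyle\sum_nU_n)^2\big]\Big)^{1/2}\le4U(b_i).\tag{19}$$

Take the first choice of $U$. By Lemma 11, an epoch contributes to $J$ only if $b\le C\alpha$, and then it contributes at most $C/b\le CU(b)$. By (19), the contribution of an excursion has conditional $L^2$ norm at most $C/b_0$ if $i=0$, and at most $C\alpha$ if $i>0$. Summing over starting times $i<T$ proves the bound on $\mathbb EJ_T$.

At most $k$ excursions begin before time $k$. The strong law for martingale differences with bounded second moments, applied to successive excursions, gives the bound on $J_k/k$.

For the last claim, an epoch contributes at most $Cb^{-5}$ to $\sum a_j^{-4}\mathbf 1\{a_j\le b_*\}$. We repeat the argument with the second choice of $U$. Each remaining term is at most $b_*^{-4}$. ■

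### A.3. Proof of Theorem 4

**Proof** We start with (b). We may assume $\Phi_0\le1$, since otherwise the claim is vacuous. Take $\mathcal E=\{\zeta=\infty\}$. By Lemmas 6 and 7, this event has the required probability, and $\bar\mu_k\equiv\mu$ on it.

For $k<\zeta$, let $S_k$ count the successes before iteration $k$, and let $I_k=\#\{j<k:E_j>1/\alpha\}$. The radius update, Lemma 6(c) and the definition of $\xi_j$ give, respectively,
$$k=2S_k+\log_\gamma\frac{\Delta_0}{a_kr_k},$$
$$\log\frac1{a_k}\le\log\frac1{\min\{a_0,\alpha\}}+C(1+J_k),\qquad S_k\le J_k+I_k+\alpha^{-2}\sum_{j<k}\xi_j.$$
Consequently, with $C_1$ independent of $\alpha$,
$$k\le C_1(J_k+I_k)+2\alpha^{-2}\sum_{j<k}\xi_j+C_1\Big(1+\log\frac1{\min\{a_0,\alpha\}}+\log\frac1{r_k}\Big).\tag{20}$$
Each event $\{E_j>1/\alpha\}$ has conditional probability at most $M_1\alpha$. Fix $\alpha$ so that $C_1(C+M_1)\alpha\le1/2$, where $C$ is the constant of Lemma 12.

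Assume $T_\varepsilon\ge1$, and let $T=\min\{T_\varepsilon,\zeta,n\}$. Then $r_{T-1}>\varepsilon/2$. Since $\xi_j\le1$, (9) gives
$$\mathbb E\sum_{j<T}\xi_j=\mathbb E\sum_{j<T}\mathbb E_j\xi_j\le C(1+\log(1/\varepsilon)).$$
Taking expectations in (20) at $k=T-1$ and using Lemma 12, we obtain
$$\mathbb ET\le\tfrac12\mathbb ET+C\big(1+1/b_0+\log(1/\varepsilon)\big).$$
Since $1/b_0\le\mu+\|\nabla\mathcal L_0\|/\Delta_0$, letting $n\to\infty$ proves the complexity bound.

On $\mathcal E$, the martingale strong law gives $\limsup I_k/k\le M_1\alpha$ and $\sum_{j<k}(\xi_j-\mathbb E_j\xi_j)=o(k)$ almost surely. By (20), (9) and Lemma 12,
$$k/2\le C\log(1/r_k)+o(k).$$
Together with the last claim of Lemma 12, this shows that both bounds in (a) hold almost surely on $\mathcal E$. In particular, $x_k\to x^*$ on $\mathcal E$ after removing a null set. This completes (b).

Now consider the event in (a). Since $x_k$ converges and successful steps have $\|s_k\|\ge\kappa\Delta_k$, we have $\Delta_k\to0$. The potential computed with the current merit parameter therefore tends to zero. For $\epsilon\in(0,1)$, restart the analysis at the first $k$ at which $\bar\mu_{k-1}\ge\underline\mu$, $\|x_k-x^*\|+\Delta_k\le\rho$, and this potential is at most $\epsilon$. This stopping time is finite on the event in (a), and the restarted process satisfies Assumptions 1–3. Hence the probability that the event occurs and one of the two bounds fails is at most $C\epsilon$. Letting $\epsilon\to0$ completes the proof. ■

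## Appendix B. Proof of Theorem 5

**Proof** We work on the event that $\zeta=\infty$ and $E_k\le\mu^{1/4}$ for all $k<n$. By Lemma 7 and Markov's inequality, it has the stated probability. It suffices to show that
$$a_k\le C/\mu\quad\text{at every successful }k<n,\tag{21}$$
because then $r_{k+1}\ge(1-C/\mu)r_k$ for all $k<n$.

By (7), $|\mathrm{Pred}|\le Cr\Delta+CE\Delta^2+(\mu+C)\bar\gamma\|c\|$. At a success, (8) and Lemma 6(b) therefore give
$$\kappa\Delta^2\le\|c^+\|\le\Big(1-\frac{\eta\bar\gamma}2\Big)\|c\|+\frac{Cr\Delta}\mu+\frac{C\Delta^2}{\mu^{3/4}}.\tag{22}$$
In particular, for either split, a success has
$$a\le C(\sqrt u+1/\mu).\tag{23}$$

**Case (i).** We show by induction that $\|c_k\|\le(A/\mu)^2r_k^2$ for a large constant $A$. By (23), this gives $a\le CA/\mu$ at every success, and hence (21). The claim holds at $k=0$, and only successes need to be considered. For these, $(r^+)^2\ge(1-Ca)r^2$.

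If $c=0$ or $\bar\gamma=1$, then (22) gives
$$\|c^+\|\le(A/\mu)^2r^2\big(1-\eta/2+C/A+C\mu^{-3/4}\big).$$
This closes the induction if we first take $A$ large and then $\underline\mu$ large.

Otherwise $\|w\|=\theta\Delta$, so $\bar\gamma\|c\|\ge\kappa\Delta$, and (22) gives $\|c^+\|\le\|c\|-\kappa\Delta$. The bound $(A/\mu)^2r^2$ decreases by at most $C(A/\mu)^2\Delta$. Thus the induction again closes for large $\underline\mu$.

**Case (ii).** Put $\beta=\beta(e_*)$, which exceeds $2$ because $\eta^*(\beta)<1$. Choose $\eta'\in(\eta^*(\beta),\eta)$, and take $\Lambda$ and $\omega<1$ from Lemma 9. For a small constant $\epsilon$, and a constant $C_2\ge2$ independent of $\epsilon$, we show by induction that
$$h_k\le h_*+\epsilon^2,\qquad u_k\le\frac{C_2}{\epsilon\mu}.\tag{24}$$
The conditions on $x_0$ give (24) at $k=0$. Consider a success at which (24) has held so far. By (23), $u+aE\to0$ as $\mu\to\infty$. Once $\epsilon$ is fixed, we can therefore choose $\rho$ and $\underline\mu$ so that $a$ and all $o(1)$ terms in Lemma 8 are at most $\epsilon^3$.

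*The direction.* If $\ker G_*$ has dimension one, then $h\equiv h_*$. Otherwise, let $h_{**}$ be the second smallest eigenvalue. The matrix $(H-h_*I)(H-h_{**}I)$ is positive semidefinite on $\ker G_*$, so $V^2\ge(h-h_*)(h_{**}-h)$. By (14), $h$ decreases when $h\ge h_*+\epsilon^2/2$, and otherwise it increases by at most $\epsilon^2/2$. This preserves the first bound in (24).

That bound gives $e=\pm e_*+O(\epsilon)$ and $Q=Q_*+O(\epsilon)$, where $Q_*=Q(e_*)$. Since $c_0=0$, the vector $c_k$ is a nonnegative combination of the $D_j$ from earlier successes. Thus $\delta=O(\epsilon)$, and Lemma 8(b) gives
$$\Delta\le(1-\eta+C\epsilon)Z,\qquad\text{and hence}\qquad a\le C\hat u.\tag{25}$$

*The violation.* If $u<1/(\epsilon\mu)$, then (13) and (25) give $u^+\le2/(\epsilon\mu)$ for large $\underline\mu$. Suppose instead that $u\ge1/(\epsilon\mu)$, and define
$$W^*=\frac{\sigma(Q_*)\ell(c)}{\ell(Q_*)r},\qquad z=\log((1-\eta')W^*).$$
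By (12), both $Z$ and $W$ equal $(1+O(\epsilon))W^*$. For small $\epsilon$, (25) gives $\Delta\le\exp z$. Hence $\Delta\le\lfloor\exp z\rfloor_\gamma$, that is, $\Delta/W^*\le1-\varrho(z)$. By (14) and (15),
$$z^+\le z-ah_*\Gamma(z)+C\epsilon a,$$
and so $\Lambda(z^+)\le\Lambda(z)-ah_*+C\epsilon a$. The quantity $\Lambda(z)/\omega-\log r$ therefore changes by at most
$$ah_*(1-1/\omega)+C\epsilon a,$$
which is negative for small $\epsilon$.

This quantity equals $\log u+O(1)$. Along any stretch of iterations with $u\ge1/(\epsilon\mu)$, the value of $u$ thus never exceeds a constant multiple $C_2/2$ of its value at the start of the stretch. That starting value is at most $2/(\epsilon\mu)$. This proves the second bound in (24).

Finally, (24) and (25) give (21). If $E_k\le\mu^{1/4}$ surely, both cases apply to all $k$ on $\{\zeta=\infty\}$. ■
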